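# A chiral current carried by eigenvector overlaps in Gaussian non-Hermitian ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The imaginary parts of the eigenvector overlaps $O_{\alpha\beta}$ of a matrix form a conserved current on its spectrum. We ask how much of it flows between two regions of the complex plane, for a single $N\times N$ matrix from Ginibre's complex ensemble. The regions are fixed, with piecewise smooth boundaries that have no cusps and are in general position relative to the spectral edge. We prove that the flux is $N\log N/8\pi$ times the drop of $(1-|z|^2)_+$ between the ends of their interface, up to an error of order $N$. The leading term depends neither on shapes nor on angles. The random part of the error converges to a sum of independent contributions from the points where three regions meet. The real parts of the overlaps instead obey a perimeter law of order $N^{3/2}$. The results extend to the complex elliptic ensemble with fixed $|\tau|<1$ and to the induced ensemble.

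---

The eigenvectors of a non-Hermitian matrix need not be orthogonal, and their relative orientation governs the response of the spectrum to perturbations. Chalker and Mehlig [1] introduced an overlap matrix $O_{\alpha\beta}$ to describe this orientation, and calculated its mean in Ginibre's complex ensemble [2].

Much has been learned since. Bourgade and Dubach [3] and Fyodorov [4] found the distribution of a diagonal overlap, and Ref. [3] also gives second moments of off-diagonal ones. Conditional mean overlaps have a determinantal structure [5], and higher correlations have been obtained at macroscopic separations [6]. There are results for non-Gaussian entries [7], and calculations for other ensembles and symmetry classes [8].

These works concern ensemble averages, or the overlaps of a few eigenvectors at a time. Here we consider the collective effect of the *phases* of the overlaps in one realisation. The sum rule of Ref. [1] implies that $\operatorname{Im}O_{\alpha\beta}$ obeys Kirchhoff's current law at every eigenvalue. It is then natural to ask for the flux from one part of the spectrum to another. We know of no earlier study of this flux. We show that it is self-averaging, and that its leading term is fixed by the points at which three regions meet.

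Let $J$ be an $N\times N$ matrix with independent centred complex Gaussian entries of variance $1/N$. Denote its eigenvalues by $\lambda_\alpha$ and its biorthonormal eigenvectors by $\langle L_\alpha|$ and $|R_\alpha\rangle$. The overlaps are

$$O_{\alpha\beta}=\langle L_\alpha|L_\beta\rangle\langle R_\beta|R_\alpha\rangle .\tag{1}$$

This matrix is Hermitian and its row sums equal one. Hence

$$\operatorname{Im}O_{\alpha\beta}=-\operatorname{Im}O_{\beta\alpha},\qquad \sum_\beta \operatorname{Im}O_{\alpha\beta}=0 .\tag{2}$$

For disjoint regions $A$ and $B$, with spectral projections $P_A$ and $P_B$, put

$$\Omega_{AB}=\sum_{\lambda_\alpha\in A}\sum_{\lambda_\beta\in B}O_{\alpha\beta}=\operatorname{Tr}P_AP_B^\dagger .\tag{3}$$

The flux from $A$ to $B$ is $\operatorname{Im}\Omega_{AB}$. If the rest of the plane is regarded as a third region, Eq. (2) shows that the same flux passes cyclically through all three.

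Throughout, $A$ and $B$ are disjoint unions of bounded faces of a fixed finite plane graph. Its edges are simple $C^2$ arcs which meet only at their endpoints, and there at non-zero angles. No vertex lies on the unit circle, and the edges meet that circle in a set of zero length.

Let $\Gamma$ be the interface between $A$ and $B$, oriented with $A$ on its left. For a vertex $v$, let $\epsilon_v$ be the number of edges of $\Gamma$ ending at $v$ minus the number starting there. Write $H(z)=(1-|z|^2)_+$. In the bulk, $NH(z)$ is the leading term of the mean of $O_{\alpha\alpha}$ given $\lambda_\alpha=z$ [1,3].

Our first result is that, as $N\to\infty$,

$$\mathbb E\,\Big|\operatorname{Im}\Omega_{AB}+\frac{N\log N}{8\pi}\sum_v\epsilon_vH(v)\Big|=O(N).\tag{4}$$

The second identifies the error. With $\Rightarrow$ denoting convergence in distribution,

$$\frac1N\operatorname{Im}\Omega_{AB}+\frac{\log N}{8\pi}\sum_v\epsilon_vH(v)\ \Rightarrow\ c_{AB}+\sum_vH(v)\,\Xi_v .\tag{5}$$

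Here $c_{AB}$ is a constant and the $\Xi_v$ are independent. The law of $\Xi_v$ depends only on the angles at $v$ and on which region fills each angle, and $\Xi_v=0$ unless all three regions meet at $v$. At a simple junction, where exactly three edges separate the three regions, there is $c>0$ such that

$$\mathbb P(|\Xi_v|\ge x)\ge c\,x^{-3}\qquad\text{for large }x.\tag{6}$$

Lastly, the real part satisfies

$$N^{-3/2}\operatorname{Re}\Omega_{AB}\ \to\ -\pi^{-3/2}\int_\Gamma H(z)\,|dz|\qquad\text{in }L^1 .\tag{7}$$

We comment on these four statements before proving them.

The simplest example is a disc of radius two, cut at the origin into three sectors, with $B$ following $A$ anticlockwise. The flux is then $-N\log N/8\pi+O(N)$, whatever the three angles, so the current circulates clockwise. Bending the cuts leaves the leading term unchanged. Moving the junction to a bulk point $v$ multiplies it by $1-|v|^2$. The arrangement resembles Kitaev's three-sector formulae for the Chern number and for chiral edge currents [9], from which we took the idea of using three regions.

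The means of the leading terms can be anticipated by integrating the two-point function of Ref. [1]. The small size of the fluctuations cannot. About $\sqrt N$ pairs of neighbouring eigenvalues straddle $\Gamma$, and each carries a random current of order $N$. Independent contributions would give noise of order $N^{5/4}$, which would overwhelm the mean. Equation (5) shows that the noise along the interface cancels, leaving only contributions from the junctions. By Eq. (6), the contribution of a simple junction has no third moment, and the error in Eq. (4) cannot be improved.

The flux also has a dynamical meaning. Let the matrix move along $J\cos\theta+J'\sin\theta$ as in Ref. [1], with $J'$ an independent copy of $J$. Given $J$, the eigenvalue velocities at $\theta=0$ are complex Gaussian with covariance $O_{\alpha\beta}/N$ (compare Ref. [10]). If $V_A$ and $V_B$ are the total velocities of the two groups of eigenvalues, then

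$$\mathbb E[\operatorname{Im}V_A\operatorname{Re}V_B\mid J]=\operatorname{Im}\Omega_{AB}/2N.$$

Thus the vertical motion of one group is correlated with the horizontal motion of the other. For the three sectors this Hall-like covariance is $-\log N/16\pi+O(1)$.

We now give the proofs. So that they can be reused for other ensembles, we write $n=N$ and let $\mathcal S$ be the unit disc. Constants $C,c>0$ do not depend on $N$. We rescale to $X=\sqrt n\,J$, and from here on $\lambda_\alpha$ denotes an eigenvalue of $X$. Three standard facts about the ensemble are needed [2,11].

(i) Order the eigenvalues by any rule depending only on their positions. Then $X$ has a Schur form $T$ whose entries above the diagonal are, given the eigenvalues, independent standard complex Gaussians.

(ii) The eigenvalues form the determinantal process associated with the projection onto an $N$-dimensional space $\mathcal H$ of entire functions in $L^2(\pi^{-1}e^{-|\lambda|^2}d^2\lambda)$. In particular their density $\rho$ is at most $1/\pi$. For Ginibre's ensemble, $\mathcal H$ consists of the polynomials of degree less than $N$.

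(iii) The difference $\pi\rho(\sqrt n\,z)-1_{\mathcal S}(z)$ is $O(N^{-c})$, both in $L^1(\mathbb C)$ and uniformly on compact sets disjoint from $\partial\mathcal S$.

The function $H$ enters through the exponential transform of a disc [12]. For $|z|,|w|<r$,

$$\frac1\pi\int_{|\lambda|<r}\frac{d^2\lambda}{(z-\lambda)(\bar w-\bar\lambda)}=\log\frac{r^2-z\bar w}{|z-w|^2}.\tag{8}$$

It follows that, whenever the disc $D(v,r)$ lies in $\mathcal S$,

$$\log H(v)=\log r^2+\frac1\pi\int_{\mathcal S\setminus D(v,r)}\frac{d^2\lambda}{|\lambda-v|^2}.\tag{9}$$

Put $R_z=(z-X)^{-1}$ and $G(z,w)=1+\operatorname{Tr}R_zR_w^\dagger$. Orient each edge $e$ of the rescaled graph, and let $f_e$ and $g_e$ be the jumps of $1_A$ and $1_B$ across it, left value minus right value. Almost surely no eigenvalue lies on an edge, so Cauchy's formula gives

$$\Omega_{AB}=\frac1{4\pi^2}\sum_{e,e'}f_eg_{e'}\int_e\int_{e'}G(z,w)\,dz\,d\bar w .\tag{10}$$

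The constant in $G$ contributes nothing, because the contours are closed. Since $G(w,z)=\overline{G(z,w)}$, the terms with $e=e'$ are real. The flux therefore involves only distinct edges, which approach each other only at vertices.

**The first step is to average over the Schur entries**, which can be done exactly. Fix four points $z,w,z',w'$. Write $a_z=(z-\lambda)^{-1}$, and define the following functions of $\lambda$:

$$\alpha=a_z\bar a_w,\qquad \beta=a_{w'}\bar a_{z'},\qquad \gamma=a_z\bar a_{z'},\qquad \delta=a_{w'}\bar a_w .$$

They satisfy $\gamma\delta=\alpha\beta$ and $\gamma+\delta-\alpha-\beta=\Delta\,\alpha\beta$, where $\Delta=(w'-z)(\bar w-\bar z')$ does not depend on $\lambda$.

Build $T$ one column at a time. Adding a diagonal entry $\lambda$, with a Gaussian column $t$ above it, produces the change

$$R_zR_w^\dagger\ \longmapsto\ (R_zR_w^\dagger\oplus0)+a_z\bar a_w\,x_zx_w^\dagger,\qquad x_z=\begin{pmatrix}R_zt\\1\end{pmatrix}.$$

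Let $U=G(z,w)\overline{G(z',w')}$ and $V=\operatorname{Tr}R_zR_{z'}^\dagger R_{w'}R_w^\dagger$. By Wick's rule, the average over $t$ of $x_w^\dagger x_z$ is $G(z,w)$, and that of $(x_w^\dagger x_z)(x_{z'}^\dagger x_{w'})$ is $U+V$. The two mixed terms in the new value of $V$ average to $\gamma V$ and $\delta V$. On average, then, one step multiplies $G(z,w)$ by $1+\alpha$, and multiplies the column $(U,V)^{\mathsf T}$ by

$$\begin{pmatrix}(1+\alpha)(1+\beta)&\alpha\beta\\ \alpha\beta&(1+\gamma)(1+\delta)\end{pmatrix}=(1+\alpha)(1+\beta)\,\mathbb 1+\alpha\beta\begin{pmatrix}0&1\\1&\Delta\end{pmatrix}.\tag{11}$$

These matrices commute for different $\lambda$. The recursion goes back to Ref. [1], and commuting transfer matrices were used for moments of overlaps in Refs. [3,6]. Equation (11) is a version for four free spectral parameters.

Initially $G=U=1$ and $V=0$. Let $\mathbb E_\lambda$ denote the average given the eigenvalues, and let products run over the eigenvalues. Then

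$$\mathbb E_\lambda G(z,w)=\prod(1+\alpha).\tag{12}$$

For $|\Delta|\ge4$, let $\kappa$ be the smaller root of $\kappa^2+\Delta\kappa=1$, so that $|\kappa|\le2/|\Delta|$. The last matrix in Eq. (11) has eigenvalues $-\kappa$ and $\Delta+\kappa$. Diagonalising it gives

$$\mathbb E_\lambda U=\frac{\prod\big[(1+\alpha)(1+\beta)-\kappa\alpha\beta\big]+\kappa^2\prod\big[(1+\gamma)(1+\delta)+\kappa\alpha\beta\big]}{1+\kappa^2}.\tag{13}$$

**The second step is to average such products over the eigenvalues.** We use three inequalities, valid for any finite-dimensional $\mathcal H$ as in (ii).

For $F\ge0$, the mean of $\prod F$ is the determinant of the compression of $F$ to $\mathcal H$. Applying $x\le e^{x-1}$ to the eigenvalues of this compression gives

$$\mathbb E\prod F\le\exp\int(F-1)\rho .\tag{14}$$

Poles require a refinement. Let $D$ be the union of the unit discs about $k\le4$ distinct points $z_i$, and suppose that $0\le F\le C\prod_i(1+|\lambda-z_i|^{-2})$. Then

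$$\mathbb E\prod F\le C\Big(1+\int_DF\Big)^k\exp\int_{D^c}(F-1)\rho .\tag{15}$$

To prove this, let $\mathcal H_0\subset\mathcal H$ consist of the functions vanishing at all $z_i$, and let $\rho_0\le\rho$ be its density. For a unit vector $\phi\in\mathcal H_0$, the function $\zeta\mapsto\phi(\lambda+\zeta)e^{-\bar\lambda\zeta-|\lambda|^2/2}$ is bounded by $e^{1/2}$ on the unit disc and vanishes at each $z_i-\lambda$. Schwarz's lemma gives $\rho_0(\lambda)\le C\prod_i\min(1,|\lambda-z_i|^2)$, so $\int_DF\rho_0\le C$.

Since $\rho-\rho_0$ has mass at most $k$ and $F\ge 0$, Eq. (14) now bounds the determinant on $\mathcal H_0$ by $C\exp\int_{D^c}(F-1)\rho$. The orthogonal complement of $\mathcal H_0$ has dimension at most $k$, and there the compression has norm at most $C+\int_DF$. Fischer's determinant inequality yields Eq. (15).

Finally, if $h$ is bounded and $\nu=\int|h|^2\rho\le1/4$, then

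$$\mathbb E\,\Big|e^{-\int h\rho}\prod(1+h)-1\Big|^2\le C\nu .\tag{16}$$

Indeed, the normalised product has second moment at most $e^\nu$, by Eq. (14). Its mean is $\prod_j(1+\mu_j)e^{-\mu_j}$, where the $\mu_j$ are the eigenvalues of the compression of $h$. As $\sum|\mu_j|^2\le\nu$, this mean is $1+O(\nu)$.

The exponents are controlled by one elementary bound. For $|z-w|\le C\sqrt N$,

$$\int_{|\lambda-z|,\,|\lambda-w|>1}|\alpha|\,\rho\le\log\frac{N}{1+|z-w|^2}+C.\tag{17}$$

With $r=1+|z-w|$, the region $|\lambda-z|\le2r$ contributes $O(1)$. Outside it, $|\alpha|\le|\lambda-z|^{-2}+2r|\lambda-z|^{-3}$, and the bound follows from $\rho\le1/\pi$ and $\int\rho=N$. When $|z-w|\ge1$, the two unit discs may be included in the integral.

**The third step is the estimate that gives self-averaging.** Put $m(z,w)=\int\alpha\rho$. Let $Z$ and $W$ be subarcs of the rescaled graph, of length at most $Cs$ and at distance at least $s$ from each other, where $s$ exceeds a large constant. We claim that, for any deterministic function $\chi$ with $|\chi|\le1$,

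$$\mathbb E\,\Big|\int_Z\int_W\chi(z,w)\big(G(z,w)-e^{m(z,w)}\big)\,dz\,d\bar w\Big|\le CNs^{-1/2}.\tag{18}$$

For comparison, Eq. (17) gives $|e^m|\le CN/s^2$, so the integral of $e^m$ alone is $O(N)$.

Consider first the variance given the eigenvalues. For $z,z'\in Z$ and $w,w'\in W$ we have $|\kappa|\le2/s^2$. Expanding the first product of Eq. (13) in powers of $\kappa$, we see that the conditional covariance of $G(z,w)$ and $G(z',w')$ is at most

$$Cs^{-2}\prod\big(1+|\alpha|+|\beta|+2|\alpha\beta|\big)+Cs^{-4}\prod\big(1+|\gamma|+|\delta|+2|\alpha\beta|\big)$$

in modulus. Apply Eqs. (15) and (17), noting that $\int_{D^c}|\alpha\beta|\le C$ by Hölder's inequality. The mean of the last expression is at most

$$CN^2\ell^4\Big(\frac1{s^6}+\frac{1}{s^4(1+|z-z'|^2)(1+|w-w'|^2)}\Big),$$

where $\ell=1+\log_+|z-z'|^{-1}+\log_+|w-w'|^{-1}$. Integration over the four variables gives $CN^2/s^2$. Replacing $G$ by $\prod(1+\alpha)$ in Eq. (18) therefore costs $O(N/s)$.

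Next write $\alpha=h_1+h_2$, where $h_1=\alpha1_{|\alpha|\le1}$. Since $|z-w|\ge s$,

$$\int|h_2|\rho\le Cs^{-2},\qquad\int|h_1|^2\rho\le Cs^{-2}\log s.$$

Moreover,

$$\Big|\prod(1+\alpha)-\prod(1+h_1)\Big|\le s^{-2}\prod\big(1+|h_1|+s^2|h_2|\big),$$

and the right side has mean $O(Ns^{-4})$ by Eqs. (14) and (17). Applying Eq. (16) to $h_1$, we obtain $\mathbb E|\prod(1+\alpha)-e^m|\le CNs^{-3}\sqrt{\log s}$. Integration over $Z\times W$ completes the proof of Eq. (18).

**The fourth step concerns separations of the order of the eigenvalue spacing.** Fix $L$, and let $0<|z-w|\le L$. Taking $z'=z$ and $w'=w$ in Eq. (11) gives

$$\mathbb E_\lambda|G(z,w)|^2\le\prod\big(|1+\alpha|^2+C_L|\alpha|^2\big).$$

Use Jensen's inequality, and then Eq. (15) with $F=(|1+\alpha|^2+C_L|\alpha|^2)^{9/16}$. Here $F-1\le\frac98|\alpha|+C_L|\alpha|^2$ and $\int_DF\le C_L|z-w|^{-1/4}$. With Eq. (17), this yields

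$$\mathbb E\,|G(z,w)/N|^{9/8}\le C_L|z-w|^{-1/2}.\tag{19}$$

If $z/\sqrt n$ stays in a compact set outside $\mathcal S$, the integral in Eq. (17) is $O(1)$ by (iii). Then Eq. (19) holds with $G$ in place of $G/N$.

Inside $\mathcal S$ there is a local limit. Let $v_1,\dots,v_k$ be distinct interior points. We claim that

$$\frac{G(\sqrt n\,v_j+\zeta,\ \sqrt n\,v_j+\omega)}{nH(v_j)}\ \Rightarrow\ K_j(\zeta,\omega)\tag{20}$$

jointly for finitely many arguments, which may themselves vary with $N$ and converge. The $K_j$ are independent copies of one rotation-invariant random kernel $K$.

To see this, take $M$ large and put first in the Schur form the eigenvalues lying in the discs $D(\sqrt n\,v_j,M)$, one disc after another. Let $G^M$ be the function $G$ for this leading block. The infinite Ginibre kernel minus the kernel of $\mathcal H$ is positive semidefinite, and by (iii) its diagonal tends to zero on these discs. Hence the configurations in the discs converge to independent restrictions of the infinite Ginibre process.

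The size of the leading block and its off-diagonal entries are tight, while distinct discs are a distance of order $\sqrt N$ apart. Near the $j$-th disc, only the $j$-th diagonal block therefore contributes to the resolvent in the limit. So, for fixed $M$, the functions $G^M$ near the different discs converge to independent copies of a rotation-invariant kernel whose law depends only on $M$.

Now let $z,w$ be the arguments in Eq. (20), and let $\prod'$ run over the remaining eigenvalues. Condition on all eigenvalues and on the leading block. The mean of $G(z,w)$ is then $G^M(z,w)\prod'(1+\alpha)$. By Eq. (11), its variance is at most

$$2\,G^M(z,z)\,G^M(w,w)\,\Big|{\prod}'(1+\alpha)\Big|^2\Big({\prod}'(1+C|\alpha|^2)-1\Big).$$

The following three estimates hold in probability, uniformly in large $N$:

$$G^M(z,z)=O(M^2),\qquad {\sum}'|\alpha|^2=O(M^{-2}),\qquad {\prod}'(1+\alpha)=\frac{nH(v_j)}{M^2}\big(1+O(M^{-1})\big).$$

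The first follows from Eqs. (12) and (15), which give $\mathbb E\,G^M(z,z)^{1/2}\le CM$. The second follows from $\rho\le1/\pi$. The third follows from Eq. (16), with the exponent evaluated by (iii) and Eqs. (8) and (9).

Consequently $G/nH(v_j)=G^M/M^2+O(M^{-1})$ in probability. The limiting laws of $G^M/M^2$ thus form a Cauchy family as $M\to\infty$, and Eq. (20) follows.

**We can now evaluate the flux.** In each term $e\ne e'$ of Eq. (10), set aside the pairs $(z,w)$ for which both points are within arclength $L$ of a common vertex. Since the angles are non-zero, the remaining pairs are covered by boundedly many products $Z\times W$ at each dyadic scale $s\ge cL$. By Eq. (18), replacing $G$ by $e^m$ on them costs $O(NL^{-1/2})$ in $L^1$.

By (iii), we may also replace $\rho$ by $\pi^{-1}1_{\sqrt n\mathcal S}$ in $m$. This changes $m$ by $O(N^{-c})$: use the uniform bound near a vertex, and the $L^1$ bound with Hölder's inequality elsewhere. The integral of $|e^m|$ is $O(N\log N)$, so the total error is $o(N)$.

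In the original coordinates, Eqs. (8) and (9) now give

$$e^m=\frac{H(v)}{|z-w|^2}\big(1+O(|z-v|+|w-v|)\big)$$

near an interior vertex $v$, and $e^m$ is bounded elsewhere. The correction term is integrable over the two edges, and so is the correction due to their curvature. Together with the bounded parts, they contribute $n$ times a constant independent of $L$, up to $o(N)$.

For the singular part, orient the edges at $v$ outwards, with directions $\theta_1<\dots<\theta_k<\theta_1+2\pi$. For $i<j$ and $\varphi=\theta_j-\theta_i$, the substitution $t=xs$ gives

$$\operatorname{Im}\iint_{L/\sqrt n\le\max(s,t)\le r}\frac{e^{-i\varphi}\,ds\,dt}{s^2-2st\cos\varphi+t^2}=(\varphi-\pi)\log\frac{r\sqrt n}{L},\tag{21}$$

the integral being over $s,t>0$. The real part of the same integral is familiar from corner contributions to charge fluctuations [13].

Let $f_i,g_i$ be the jumps across these edges. They satisfy $\sum f_i=\sum g_i=0$, and so the angles cancel:

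$$\sum_{i<j}(f_ig_j-f_jg_i)(\theta_j-\theta_i-\pi)=-\pi\sum_{i<j}(f_ig_j-f_jg_i)=-\pi\epsilon_v .\tag{22}$$

For the last equality, sum first over $i<j$. The result counts the edges at which $B$ follows $A$ anticlockwise, minus those at which $A$ follows $B$. This count is $\epsilon_v$.

Collect the pairs set aside at an interior vertex in the variable

$$\Xi_v^{N,L}=\frac{\epsilon_v\log L}{4\pi}+\frac1{4\pi^2nH(v)}\sum_{i\ne j}f_ig_j\operatorname{Im}\iint G(z,w)\,dz\,d\bar w,$$

where the integral runs over the initial lengths $L$ of edges $i$ and $j$. Exterior vertices are negligible, by the remark after Eq. (19). We have shown that

$$\frac1n\operatorname{Im}\Omega_{AB}+\frac{\log N}{8\pi}\sum_v\epsilon_vH(v)=c_{AB}+\sum_vH(v)\,\Xi_v^{N,L}+\mathcal E,\qquad \mathbb E|\mathcal E|\le CL^{-1/2}+o(1).\tag{23}$$

For fixed $L$, Eq. (19) bounds $\mathbb E|\Xi_v^{N,L}|$ uniformly in $N$. This proves Eq. (4).

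To obtain Eq. (5), truncate $G/nH(v)$ continuously at a large height inside the integrals. By Eq. (19), the error is small in $L^1$, uniformly in $N$. All joint moments of the truncated integrals converge, by Eq. (20) and dominated convergence. Hence the $\Xi_v^{N,L}$ converge to independent variables whose laws depend only on $L$, the angles and the jumps.

For $L'>L$, Eqs. (18), (21) and (22) give $\mathbb E|\Xi_v^{N,L'}-\Xi_v^{N,L}|\le CL^{-1/2}+o(1)$. These laws therefore converge as $L\to\infty$, and Eq. (23) implies Eq. (5). If only two regions meet at $v$, the vectors $(f_i)$ and $(g_i)$ are linearly dependent, and $\Xi_v^{N,L}=0$ by antisymmetry.

**The tail in Eq. (6) comes from three eigenvalues close to the junction.** Since the law of $\Xi_v$ depends only on the local geometry, we may use Ginibre's ensemble and three sectors of the disc of radius two. Choose small closed discs $D_1,D_2,D_3$ in the unit disc, lying in the interiors of $A$, $B$ and the third sector, such that no line meets all three.

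Consider eigenvalues $\lambda_i\in\varepsilon D_i$, $i=1,2,3$. For small fixed $\varepsilon$ and large $N$, their three-point density is at least $c\varepsilon^6$, so these triples have total intensity at least $c\varepsilon^{12}$. Given such a triple, the other eigenvalues form the determinantal process of the subspace of $\mathcal H$ vanishing at $\lambda_1,\lambda_2,\lambda_3$ [14]. Its density lies below $\rho$ and has lost mass three. Equations (14) and (15) apply to it.

Put the triple first in the Schur form. The coefficient of $T_{12}T_{23}$ in $R_z$ has only its first row non-zero, and that row equals $b(z)/\prod_{i\le3}(z-\lambda_i)$. Here $b$ obeys the recursion of Ref. [1]:

$$b_1=b_2=0,\qquad b_3=1,\qquad b_p(z)=\frac1{z-\lambda_p}\sum_{q<p}b_q(z)T_{qp}\quad(p>3).$$

Thus $|b(z)|^2=\prod_{p>3}(1+E_p|z-\lambda_p|^{-2})$, with independent unit exponentials $E_p$. Equations (15) and (17) give $\mathbb E|b(z)|\le C\sqrt N$. Equation (14), together with $\mathbb E(1+xE_p)^{-1}\le\min(1,1-x+2x^2)$, gives $\mathbb E|b(0)|^{-2}\le C/N$.

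With conditional probability at least $1/2$, and with constants independent of $\varepsilon$, all of the following therefore hold. No other eigenvalue lies in $D(0,1/5)$, and $|b(0)|^2\ge cN$. Moreover, $\int|b(z)||z|^{-3}|dz|\le C\sqrt N$, where the integral runs over the circle $|z|=1/10$ and the part of the rescaled graph outside it.

Let $y_A$ and $y_B$ be the first rows of the coefficients of $T_{12}T_{23}$ in $P_A$ and $P_B$. Split each sector along that circle, evaluate the inner part by residues, and use Cauchy's estimate for $b(\lambda_i)-b(0)$. With $\lambda_{ij}=\lambda_i-\lambda_j$, this gives

$$y_A=\frac{b(0)+O(\varepsilon\sqrt N)}{\lambda_{12}\lambda_{13}},\qquad y_B=\frac{b(0)+O(\varepsilon\sqrt N)}{\lambda_{21}\lambda_{23}} .$$

The triple is not collinear, so $|\operatorname{Im}y_Ay_B^\dagger|\ge cN\varepsilon^{-4}$ for small $\varepsilon$.

This number is the coefficient of $|T_{12}T_{23}|^2$ in $\operatorname{Im}\Omega_{AB}$. With everything else fixed, the flux is a polynomial of degree four in the real and imaginary parts of these two Gaussians. By equivalence of norms and the Paley–Zygmund inequality, the modulus of any such polynomial exceeds a fixed multiple of its largest coefficient with probability bounded below. The left side of Eq. (5) thus has modulus at least $c\varepsilon^{-4}$ with probability at least $c\varepsilon^{12}$. Letting $N\to\infty$ proves Eq. (6).

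**For the real part we need the mean of $K$**, which we calculate at the centre of Ginibre's ensemble. By Eq. (12), $\mathbb EG(z,0)=\det(\mathcal B_{kj})/\prod_{j<N}j!$, where

$$\mathcal B_{kj}=\frac1\pi\int(\lambda-z)^k\bar\lambda^j\Big(1+\frac1{(\lambda-z)\bar\lambda}\Big)e^{-|\lambda|^2}d^2\lambda,\qquad0\le j,k<N.$$

For $1\le k<j$ these entries vanish, and for $1\le j\le k$ they equal $(-z)^{k-j}(k!+(k-1)!)/(k-j)!$. With $u=|z|^2$ and $j,k\ge1$, the others are

$$\mathcal B_{k0}=(-z)^k,\qquad \mathcal B_{0j}=-z^{-j}\int_0^ut^{j-1}e^{-t}dt,\qquad \mathcal B_{00}=1+\int_u^\infty\frac{e^{-t}}t\,dt .$$

Add $z^j/(j+1)!$ times column $j$ to column zero, for every $j\ge1$. By the binomial theorem, this clears that column except for its top entry. The remaining triangular block contributes $\prod_{k=1}^{N-1}(1+1/k)=N$, so

$$\frac{\mathbb EG(z,0)}N=1+\int_u^\infty\frac{e^{-t}}t\,dt-\sum_{j=1}^{N-1}\int_0^u\frac{t^{j-1}e^{-t}}{(j+1)!}\,dt .$$

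Using the uniform integrability supplied by Eq. (19), we conclude that

$$\mathbb EK(z,0)=\int_{|z|^2}^\infty\frac{1-e^{-t}}{t^2}\,dt,\qquad \int_{-\infty}^\infty\mathbb EK(x,0)\,dx=4\sqrt\pi .\tag{24}$$

We have already seen that the terms $e\ne e'$ in Eq. (10) are $O(N\log N)$ in $L^1$. In the diagonal terms, $f_eg_e=-1$ on $\Gamma$ and $f_eg_e=0$ otherwise. Pairs on one edge separated by more than $L$ are covered by $O(\sqrt N/s)$ products at each dyadic scale $s$. By Eq. (18) they contribute $O(N^{3/2}/L)$ in $L^1$.

Parametrise the other pairs by the position of $w$ on the original edge and by the rescaled offset $x\in[-L,L]$ of $z$. The variables $G/n$ are uniformly integrable over these parameters, by Eq. (19). They tend to zero outside $\mathcal S$. At two distinct interior positions they are asymptotically independent, by Eq. (20). After truncation, the variance of their integral therefore tends to zero. Hence $n^{-3/2}\iint G\,dz\,d\bar w$ over these pairs converges in $L^1$ to

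$$\int_eH(z)\,|dz|\int_{-L}^L\mathbb EK(x,0)\,dx.$$

Letting $L\to\infty$ and using Eq. (24) proves Eq. (7).

We end by extending the results. Consider any ensemble with density proportional to

$$|\det h_N(J)|^2\exp\big(-n\operatorname{Tr}JJ^\dagger\big),\tag{25}$$

where $h_N$ is entire and $n/N$ is constant. The first factor depends only on the eigenvalues. Hence (i) holds, and so does (ii), with $\mathcal H=\{p(\lambda)h_N(\lambda/\sqrt n):\deg p<N\}$.

Suppose that (iii) holds for a compact set $\mathcal S$, and that the graph satisfies our conditions with $\partial\mathcal S$ in place of the unit circle. Define $H$ by Eq. (9) in the interior of $\mathcal S$, and by zero elsewhere. The proofs above then give Eqs. (4)–(7), with the prefactors $N$ replaced by $n$. The laws of the $\Xi_v$ are unchanged, because the kernel $K$ is the same.

For the elliptic ensemble with fixed $|\tau|<1$, we have $n=N/(1-\tau^2)$ and $h_N(z)=e^{n\tau z^2/2}$. The set $\mathcal S$ is the ellipse $q\le1$, where

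$$q(x+iy)=\frac{x^2}{(1+\tau)^2}+\frac{y^2}{(1-\tau)^2}.$$

The density converges exponentially fast on compact sets away from $\partial\mathcal S$, and the mean number of eigenvalues outside $\mathcal S$ is $O(\sqrt N)$ [15]. Since $\rho\le1/\pi$, these two facts give (iii).

The distances from $z$ to the boundary in the directions $\pm e^{i\theta}$ have product $(1-q(z))/q(e^{i\theta})$. By Eq. (9), $\log H(z)$ is the angular average of the logarithm of this product. Therefore

$$nH(z)=N(1-\tau^2)\big(1-q(z)\big)_+ ,\tag{26}$$

which is again the leading term of the mean diagonal overlap [16].

For the induced ensemble [17], take $n=N$ and $h_N(z)=z^{\lfloor aN\rfloor}$ with fixed $a>0$. Then $\pi\rho(\lambda)$ is the probability that a Poisson variable of mean $|\lambda|^2$ lies in $[\lfloor aN\rfloor,\lfloor aN\rfloor+N)$. This gives (iii) for the annulus $a\le|z|^2\le a+1$, on which $H(z)=(a+1-|z|^2)(1-a/|z|^2)$.

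In all three ensembles, the leading flux is $\log N/8\pi$ times the drop of $nH$ along the interface. We have not found the law of $\Xi_v$ in closed form. Our proof relies on (i), and so leaves open the case of independent non-Gaussian entries.

---

[1] J. T. Chalker and B. Mehlig, Phys. Rev. Lett. **81**, 3367 (1998); B. Mehlig and J. T. Chalker, J. Math. Phys. **41**, 3233 (2000).

[2] J. Ginibre, J. Math. Phys. **6**, 440 (1965).

[3] P. Bourgade and G. Dubach, Probab. Theory Relat. Fields **177**, 397 (2020).

[4] Y. V. Fyodorov, Commun. Math. Phys. **363**, 579 (2018).

[5] G. Akemann, R. Tribe, A. Tsareas and O. Zaboronski, arXiv:1903.09016.

[6] N. Crawford and R. Rosenthal, arXiv:1805.08993.

[7] M. Osman, arXiv:2409.16144; G. Cipolloni, L. Erdős and Y. Xu, arXiv:2411.16572.

[8] Z. Chen, Z. Xiao and S. Ryu, arXiv:2609.22079; P. Bousseyroux, arXiv:2609.22334.

[9] A. Kitaev, Ann. Phys. **321**, 2 (2006), Appendices C and D.

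[10] J. Grela and P. Warchoł, arXiv:1804.09740.

[11] J. B. Hough, M. Krishnapur, Y. Peres and B. Virág, *Zeros of Gaussian Analytic Functions and Determinantal Point Processes* (AMS, 2009).

[12] B. Gustafsson and M. Putinar, Ann. Scuola Norm. Sup. Pisa Cl. Sci. **26**, 507 (1998).

[13] B. Estienne, J.-M. Stéphan and W. Witczak-Krempa, Nat. Commun. **13**, 287 (2022).

[14] T. Shirai and Y. Takahashi, J. Funct. Anal. **205**, 414 (2003).

[15] S.-Y. Lee and R. Riser, J. Math. Phys. **57**, 023302 (2016); for decay outside the support, see also Y. Ameur, H. Hedenmalm and N. Makarov, Duke Math. J. **159**, 31 (2011).

[16] M. J. Crumpton, Y. V. Fyodorov and T. R. Würfel, arXiv:2402.09296.

[17] J. Fischmann, W. Bruzda, B. A. Khoruzhenko, H.-J. Sommers and K. Życzkowski, J. Phys. A **45**, 075203 (2012).
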